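# Polynomial $\mathcal H$-Consistency Bounds Make Linear $\ell_\infty$ Adversarial Training NP-Hard for Symmetric Convex Margin Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Awasthi, Mao, Mohri and Zhong (2022b) proved that convex max losses have no non-trivial $\mathcal H$-consistency bound with three or more classes, whereas several convex sum losses do. Max losses have an advantage of their own: for linear hypotheses, their adversarial version has a closed form. We show that this conflict extends to every convex loss that is symmetric in the labels and stays bounded when a correct score vector is scaled up.

Suppose such a loss has an $\mathcal H$-consistency bound that is polynomial in the accuracy and in the number of classes $c$. Then $\ell_\infty$ adversarial training of linear hypotheses with it is NP-hard, with $c$ and the dimension part of the input, even though the training problem is convex. For the logistic loss, it is NP-hard to come within $(1-\delta)\ln c$ of the optimum for any fixed $\delta>0$, while the zero hypothesis always comes within $\ln c$.

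If the bound may have an additive slack $\epsilon$, an explicit loss can be trained in time $N^{O(1/\epsilon)}$ on inputs of size $N$. Under Gap-ETH, this exponent has the optimal order among all such losses whose bounds have a fixed polynomial degree.

## 1 Introduction

A surrogate loss should be efficient to minimize, and minimizing it should control the zero-one loss. The $\mathcal H$-consistency bounds of Awasthi et al. (2022a) quantify the second requirement. Awasthi et al. (2022b), henceforth AMMZ, studied them for the multi-class max, sum and constrained losses and their adversarial versions. They left the role of optimization to future work.

Their results leave a tension. Adversarial training of a linear hypothesis with the max hinge loss under $\ell_\infty$ perturbations is a linear program. But for $c>2$, any bound for a convex max loss must lose an additive $1/2$, even without an adversary (AMMZ, Theorem 6). The sum exponential and sum squared hinge losses lose no additive term (AMMZ, Theorems 22 and 23), but their adversarial versions have no evident closed form.

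A bound for the adversarial zero-one loss is too much to ask of these convex losses (AMMZ, Theorem 14). We ask for less: a convex loss that has a bound in the *standard* setting and whose adversarial version can be minimized efficiently. We show that, unless P = NP, there is none with a polynomial bound among *convex margin losses*. These are the convex, label-symmetric losses that stay bounded when a correct score vector is scaled up.

Our results concern linear hypotheses and $\ell_\infty$ perturbations, with the number of classes $c$ and the dimension part of the input.

- For every convex margin loss with a polynomial $\mathcal H$-consistency bound, finding a near-minimizer of the empirical adversarial loss is NP-hard (Theorem 7).
- For the logistic loss, no polynomial-time algorithm improves by a constant factor on the additive guarantee $\ln c$ of the zero hypothesis, unless P = NP (Theorem 8).
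- The adversarial sum and constrained $\rho$-margin losses of AMMZ are NP-hard to evaluate within a factor $c^{1-\delta}$ (Proposition 9).
- The additive $1/2$ of the max loss can be reduced to $\epsilon$ with training time $N^{O(1/\epsilon)}$. Under Gap-ETH, convex margin losses with bounds of a fixed polynomial degree need time $N^{\Omega(1/\epsilon)}$ (Theorems 10 and 11).

Maximizing a convex function over a cube is well known to be hard in general. That fact says nothing about an unspecified loss. Nor does it rule out finding a good hypothesis without evaluating the objective. Our reduction addresses both points by using the consistency bound itself.

From a graph, we build one sample that serves for all losses. Adversarial training on this sample reduces exactly to minimizing an ordinary conditional risk, at a label distribution that depends on the clique number. The bound forces a near-minimizer to reveal the most probable label of that distribution, which decides the clique problem.

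Section 3 presents the reduction, Section 4 the hardness results, and Section 5 the trade-off with additive slack. Related work is discussed in Appendix A and the assumptions in Appendix B. The proofs are in Appendices D–F.

## 2 Preliminaries

Let $\mathcal Y$ be a set of $c\ge2$ labels. Throughout, $\mathcal H$ is the set of linear hypotheses $h(x,y)=w_y\cdot x+b_y$ on $\mathbb R^d$, with no norm constraint. It is symmetric and complete in the sense of AMMZ. A score vector $u\in\mathbb R^{\mathcal Y}$ predicts a label $\hat y(u)\in\operatorname{argmax}_y u_y$, with any fixed rule for ties.

A loss is a function $\ell\colon\mathbb R^{\mathcal Y}\times\mathcal Y\to\mathbb R_+$. Its adversarial version is
$$\tilde\ell(h,x,y)=\sup_{\|x'-x\|_\infty\le\gamma}\ell\big(h(x',\cdot),y\big).$$
By rescaling the inputs, we take $\gamma=1$.

**Definition 1 (Convex margin loss).** A loss $\ell$ is a *convex margin loss* if:

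1. $u\mapsto\ell(u,y)$ is convex for every $y$;
2. $\ell(u\circ\pi^{-1},\pi(y))=\ell(u,y)$ for every permutation $\pi$ of $\mathcal Y$;
3. $\sup_{t\ge0}\ell(tu,y)<\infty$ whenever $y$ is the unique maximizer of $u$.

Examples are the max losses $\max_{j\ne y}\Phi(u_y-u_j)$ and the sum losses $\sum_{j\ne y}\Phi(u_y-u_j)$, for convex non-increasing $\Phi\ge0$. Another is the logistic loss $\ln\sum_j e^{u_j-u_y}$.

**Bounds.** We write $\mathcal R_\ell(h)$ for the expected loss and $\mathcal R^*_{\ell,\mathcal H}$ for its infimum over $\mathcal H$. The minimizability gap $\mathcal M_{\ell,\mathcal H}$ is $\mathcal R^*_{\ell,\mathcal H}$ minus the expectation over $x$ of the minimal conditional risk. For a label distribution $p$, set
$$\mathcal C_\ell(u,p)=\sum_y p_y\ell(u,y),\qquad \mathcal C^*_\ell(p)=\inf_u\mathcal C_\ell(u,p).$$

Let $\Gamma$ be continuous, concave and non-decreasing, with $\Gamma(0)=0$. An *$\mathcal H$-consistency bound with slack $\epsilon\ge0$* states that, for all $h\in\mathcal H$ and all distributions,
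$$\mathcal R_{\ell_{0-1}}(h)-\mathcal R^*_{\ell_{0-1},\mathcal H}+\mathcal M_{\ell_{0-1},\mathcal H}\le\Gamma\big(\mathcal R_\ell(h)-\mathcal R^*_{\ell,\mathcal H}+\mathcal M_{\ell,\mathcal H}\big)+\epsilon.\tag{1}$$
This is the form of Theorem 2 of AMMZ, and it involves no adversary. It is equivalent to
$$\max_y p_y-p_{\hat y(u)}\le\Gamma\big(\mathcal C_\ell(u,p)-\mathcal C^*_\ell(p)\big)+\epsilon\qquad\text{for all }u,p.\tag{2}$$
Indeed, (2) is the case of (1) with a single input point, and (1) follows from (2) by Jensen's inequality.

A *family* of losses has one member for each $c$. Its members need not be related or computable. The family has a *polynomial bound of degree $A$* if its members satisfy (1) with
$$\Gamma(t)=c^At^{1/A}$$
for a fixed integer $A\ge1$. All the bounds that AMMZ prove for convex sum losses are of this kind, with $A=2$ and $\epsilon=0$.

**Training.** An instance of *adversarial training* consists of $c$, a sample of labeled rational points, and an accuracy $\eta>0$. Its size $N$ is $c+1/\eta$ plus the bit length of the sample. The task is to output a rational $h\in\mathcal H$ that is *$\eta$-optimal*:
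$$\mathcal R_{\tilde\ell}(h)\le\mathcal R^*_{\tilde\ell,\mathcal H}+\eta,$$
where both risks are empirical. For a convex loss, this is a convex problem.

## 3 General theorems

### 3.1 Conditional risks of convex margin losses

**Lemma 2.** *A convex margin loss $\ell(u,y)$ is unchanged when a constant is added to all scores, and is non-decreasing in $u_j$ for each $j\ne y$.*

For $y\in T\subseteq\mathcal Y$ and $v\in\mathbb R^T$, we can therefore define $\ell^T(v,y)$ as the decreasing limit of the loss when the scores outside $T$ tend to $-\infty$. For $|T|=r$, let $a_r=\ell^T(0,y)$ be the loss of an $r$-way tie. Then $a_1\le\dots\le a_c$.

For $1\le r<c$, $\theta\in[0,1]$, $\beta\in\mathbb R$ and $\lambda>0$, define
$$p^{r,\theta}=\Big(1-\theta,\underbrace{\tfrac\theta r,\dots,\tfrac\theta r}_{r},0,\dots,0\Big),\qquad u^{r,\beta,\lambda}=\big(0,\underbrace{\beta,\dots,\beta}_{r},\beta-\lambda,\dots,\beta-\lambda\big),$$
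$$g_{r,\theta}(\beta)=\lim_{\lambda\to\infty}\mathcal C_\ell\big(u^{r,\beta,\lambda},p^{r,\theta}\big),\qquad g^*_{r,\theta}=\inf_\beta g_{r,\theta}(\beta).$$
The function $g_{r,\theta}$ is finite and convex, hence continuous.

**Lemma 3.** *Let $\ell$ be a convex margin loss.*

*(i) For distinct labels $y_0,\dots,y_r$ and every $u$,*
$$(1-\theta)\ell(u,y_0)+\frac\theta r\sum_{i=1}^r\ell(u,y_i)\ \ge\ g_{r,\theta}\Big(\frac1r\sum_{i=1}^ru_{y_i}-u_{y_0}\Big).$$
*Moreover, $\mathcal C^*_\ell(p^{r,\theta})=g^*_{r,\theta}$, and $\mathcal C_\ell^*(p)=a_k$ if $p$ is uniform on $k$ labels.*

*(ii) Assume (1). Let $\sigma=\theta/r-(1-\theta)$ and $\eta>0$ satisfy $|\sigma|>\Gamma(2\eta)+\epsilon$. Then $g_{r,\theta}(\beta)\le g^*_{r,\theta}+\eta$ implies $\beta\sigma>0$.*

*(iii) Assume (1). Then $1/r\le\Gamma(a_{r+1}-a_r)+\epsilon$.*

A max loss has $a_3=a_2$, so (iii) gives $\epsilon\ge1/2$. This recovers Theorem 6 of AMMZ for our $\mathcal H$.

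### 3.2 From graphs to samples

Let $G=(V,E)$ have $n\ge1$ vertices and clique number $\omega=\omega(G)$. We use one coordinate for each vertex and two coordinates for each pair of non-adjacent vertices. Define $\xi_v\in\{-1,0,1\}^d$ for $v\in V$ as follows.

- On the coordinate of $v$, the vector $\xi_v$ equals $1$.
- On the two coordinates of a non-adjacent pair $v<v'$, the vector $\xi_v$ equals $(1,1)$ and $\xi_{v'}$ equals $(1,-1)$.
- All other entries are zero.

There are $c=2n+1$ labels: the label $0$, with $\xi_0=0$, and the labels $j=(v,s)\in V\times\{\pm1\}$, with $\xi_j=s\xi_v$. Label $y$ is placed at $x_y=2\xi_y$.

The distribution $\mathcal D_{G,\theta}$ gives mass $1-\theta$ to $(x_0,0)$ and mass $\theta/(2n)$ to each other pair $(x_j,j)$. From a hypothesis we read the single number
$$\beta(h)=\frac1{2n}\sum_{j\ne0}\big[h(\xi_j,j)-h(\xi_j,0)\big].$$
We call $G$ *evenly covered* if some random maximum clique contains every vertex with probability $\omega/n$.

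**Theorem 4 (Adversarial risk as a conditional risk).** *Let $G$ be evenly covered and let $\ell$ be a convex margin loss. Under $\mathcal D_{G,\theta}$,*
$$\mathcal R^*_{\tilde\ell,\mathcal H}=g^*_{\omega,\theta}\qquad\text{and}\qquad\mathcal R_{\tilde\ell}(h)\ge g_{\omega,\theta}\big(\beta(h)\big)\quad\text{for all }h\in\mathcal H.$$

The covering condition costs only a polynomial increase in size.

**Lemma 5.** *Given a graph $G_0$ with $n_0\ge1$ vertices and an integer $K\ge2$, one can construct in time polynomial in $n_0$ and $K$ an evenly covered graph $G$ with $\omega(G)=\min\{\omega(G_0),K\}$. Its number of vertices depends only on $n_0$ and $K$, and is at most $8K\max\{n_0,K\}^3$.*

**Corollary 6 (Clique test).** *Given $G_0$ and integers $1\le k<K$, one can construct in time polynomial in $n_0$ and $K$ a sample with the following property. Let $\ell$ be any convex margin loss satisfying (1), and let $\eta>0$ satisfy*
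$$\Gamma(2\eta)+\epsilon<\frac{K-k}{3K^2}.$$
*Then every $\eta$-optimal $h$ has $\beta(h)<0$ if $\omega(G_0)\ge K$, and $\beta(h)>0$ if $\omega(G_0)\le k$.*

## 4 Hardness of adversarial surrogate losses

### 4.1 Convex margin losses

**Theorem 7 (Negative result for convex margin losses).** *Suppose that a family of convex margin losses has a polynomial bound with slack $0$. If its adversarial training problem can be solved in time polynomial in $N$, then $\mathrm P=\mathrm{NP}$.*

The theorem applies to the sum exponential and sum squared hinge losses. It also applies to the logistic loss, which satisfies (1) with $\Gamma(t)=\sqrt{2t}$ and $\epsilon=0$ (Mao et al., 2023). The reduction calls the training algorithm once and never evaluates the loss.

### 4.2 Logistic loss

Theorem 7 concerns inverse polynomial accuracy. For the logistic loss, we can determine the best achievable accuracy to first order. The hypothesis $h=0$ has adversarial risk $\ln c$, so it is always $(\ln c)$-optimal.

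**Theorem 8 (Tight inapproximability).** *Fix $\delta_0\in(0,1)$. If a polynomial-time algorithm always returns a $((1-\delta_0)\ln c)$-optimal linear hypothesis for the adversarial logistic loss, then $\mathrm P=\mathrm{NP}$. This holds even if the algorithm only has to compete with hypotheses satisfying $\|w_y\|_1\le c\ln c$ and $|b_y|\le c\ln c$ for all $y$.*

### 4.3 $\rho$-margin losses

Let $\Phi_\rho(t)=\min\{1,\max\{0,1-t/\rho\}\}$. AMMZ (Theorems 16 and 17) prove adversarial bounds for the adversarial versions of two non-convex losses. These are the sum loss $\sum_{j\ne y}\Phi_\rho(u_y-u_j)$ and the constrained loss $\sum_{j\ne y}\Phi_\rho(-u_j)$, the latter for scores that sum to zero.

**Proposition 9.** *Fix $\rho>0$ and $\delta\in(0,1)$. For each of these two losses, it is NP-hard to approximate $\tilde\ell(h,x,y)$ within a factor $c^{1-\delta}$, given a linear $h$ and one example $(x,y)$.*

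In contrast, the adversarial zero-one loss that they replace can be computed with $O(cd)$ arithmetic operations.

## 5 $\mathcal H$-consistency bounds with additive slack

The max hinge loss can be trained efficiently but needs slack $1/2$, and slack $0$ leads to NP-hardness. We now describe the range between these extremes.

### 5.1 Negative results

We use two standard hypotheses about 3-CNF formulas with $m_0$ clauses.

- **ETH** (Impagliazzo et al., 2001). For some $\kappa>0$, satisfiability cannot be decided in time $O(2^{\kappa m_0})$.
- **Gap-ETH** (Dinur, 2016; Manurangsi and Raghavendra, 2017). For some $\kappa,\zeta\in(0,1)$, no algorithm running in time $O(2^{\kappa m_0})$ distinguishes satisfiable formulas from those in which every assignment violates at least $\zeta m_0$ clauses.

**Theorem 10 (Running time lower bounds).** *For every $A$, there are $\alpha,\epsilon_0>0$ such that the following holds. Consider any family of convex margin losses with a polynomial bound of degree $A$ and slack $\epsilon\in(0,\epsilon_0]$.*

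*(a) Under Gap-ETH, adversarial training cannot be solved in time $O(N^{\alpha/\epsilon})$.*

*(b) Under ETH, it cannot be solved in time $O(N^{\alpha/\sqrt\epsilon})$.*

*(c) Under ETH, the optimal value $\mathcal R^*_{\tilde\ell,\mathcal H}$ cannot be computed to accuracy $\eta$ in time $O(N^{\alpha/\epsilon})$.*

### 5.2 Positive results

Let $\bar u_S$ denote the mean of $u$ over $S$. For $k\ge2$, define
$$\ell^{(k)}(u,y)=\max_{S\ni y,\ |S|\le k}\Big\{1-\frac1{|S|}+\bar u_S-u_y\Big\}.\tag{3}$$
For $k=2$, this is half the max hinge loss of Crammer and Singer (2001). For $k\ge c$, it is the Restricted-Max-Margin loss of Nowak-Vila et al. (2022).

**Theorem 11 ($\mathcal H$-consistency bound of $\ell^{(k)}$).** *The loss $\ell^{(k)}$ is a convex margin loss and satisfies (1) with $\Gamma(t)=\min\{k,c\}\,t$ and $\epsilon=1/k$. An exact minimizer of its empirical adversarial risk, and the optimal value, can be computed in time $N^{O(k)}$.*

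Taking $k=\lceil1/\epsilon\rceil$ gives a bound of degree $1$ and matches parts (a) and (c) of Theorem 10, up to the constant in the exponent. For $c>k$, the slack $1/k$ is exact by Lemma 3(iii), since $a_{k+1}=a_k=1-1/k$.

## 6 Conclusion

The inconsistency of convex max losses cannot be repaired within the class of convex margin losses while keeping linear $\ell_\infty$ adversarial training efficient. A polynomial bound without slack makes training NP-hard. Under Gap-ETH, a bound of fixed degree with slack $\epsilon$ costs an exponent of order $1/\epsilon$, and that order is attained.

## References

- P. Awasthi, A. Dutta, A. Vijayaraghavan. On robustness to adversarial examples and polynomial optimization. NeurIPS, 2019.
- P. Awasthi, N. Frank, A. Mao, M. Mohri, Y. Zhong. Calibration and consistency of adversarial surrogate losses. NeurIPS, 2021.
- P. Awasthi, A. Mao, M. Mohri, Y. Zhong. $\mathcal H$-consistency bounds for surrogate loss minimizers. ICML, 2022a.
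- P. Awasthi, A. Mao, M. Mohri, Y. Zhong. Multi-class $\mathcal H$-consistency bounds. NeurIPS, 2022b.
- H. Bao, C. Scott, M. Sugiyama. Calibrated surrogate losses for adversarially robust classification. COLT, 2020.
- R. Beigel, M. Kummer, F. Stephan. Approximable sets. Information and Computation, 1995.
- A. Chassein, M. Goerigk. On the complexity of robust geometric programming with polyhedral uncertainty. Operations Research Letters, 2019.
- B. Codenotti, I. Gerace, S. Vigna. Hardness results and spectral techniques for combinatorial problems on circulant graphs. Linear Algebra and its Applications, 1998.
- K. Crammer, Y. Singer. On the algorithmic implementation of multiclass kernel-based vector machines. JMLR, 2001.
- S. Dai et al. Characterizing the optimal 0-1 loss for multi-class classification with a test-time attacker. NeurIPS, 2023.
- I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC, 2016.
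- U. Feige, S. Goldwasser, L. Lovász, S. Safra, M. Szegedy. Interactive proofs and the hardness of approximating cliques. JACM, 1996.
- U. Feige, J. Kilian. Zero knowledge and the chromatic number. JCSS, 1998.
- N. García Trillos, M. Jacobs, J. Kim. The multimarginal optimal transport formulation of adversarial multiclass classification. JMLR, 2023.
- B. Gorissen, D. den Hertog. Robust counterparts of inequalities containing sums of maxima of linear functions. European Journal of Operational Research, 2013.
- S. Gowal et al. An alternative surrogate loss for PGD-based adversarial testing. arXiv:1910.09338, 2019.
- R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? JCSS, 2001.
- Y. Liu. Fisher consistency of multicategory support vector machines. AISTATS, 2007.
- W. Madow. On the theory of systematic sampling, II. Annals of Mathematical Statistics, 1949.
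- P. Manurangsi, P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. ICALP, 2017.
- A. Mao, M. Mohri, Y. Zhong. Cross-entropy loss functions: theoretical analysis and applications. ICML, 2023.
- M. Mohri, Y. Zhong. Linear-core surrogates: smooth loss functions with linear rates for classification and structured prediction. arXiv:2604.27742, 2026.
- A. Nowak-Vila, A. Rudi, F. Bach. On the consistency of max-margin losses. AISTATS, 2022.
- M. Ogihara. Polynomial-time membership comparable sets. SIAM Journal on Computing, 1995.
- F. Roberts. On the boxicity and cubicity of a graph. Recent Progress in Combinatorics, 1969.
- A. Tewari, P. Bartlett. On the consistency of multiclass classification methods. JMLR, 2007.
- Y. Wang, C. Scott. Unified binary and multiclass margin-based classification. JMLR, 2024.
- E. Wong, J. Z. Kolter. Provable defenses against adversarial examples via the convex outer adversarial polytope. ICML, 2018.
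- T. Zhang. Statistical analysis of some multi-category large margin classification methods. JMLR, 2004.
- D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. Theory of Computing, 2007.

## Contents of Appendix

- A. Related work
- B. Discussion on the assumptions
- C. Future work
- D. Proof of the general theorems
- E. Proof of the hardness results
- F. Proof of negative results and $\mathcal H$-consistency bounds with slack

## A Related work

Zhang (2004), Tewari and Bartlett (2007) and Liu (2007) established the inconsistency of the max hinge loss. Nowak-Vila et al. (2022) studied max-margin losses for general targets and proposed the consistent correction that (3) truncates. After AMMZ, $\mathcal H$-consistency bounds were derived for cross-entropy losses (Mao et al., 2023) and for smooth sum losses with linear rates (Mohri and Zhong, 2026). By Lemma 2, our losses belong to the permutation-equivariant, relative-margin class of Wang and Scott (2024).

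Bao et al. (2020), Awasthi et al. (2021) and AMMZ proved that convex surrogates fail to be calibrated for the adversarial zero-one loss. Those obstructions are statistical. Ours is computational, and it follows from consistency for the ordinary zero-one loss.

Gowal et al. (2019) observed that attacking each wrong class separately is exact for linear models, while gradient ascent on the logistic loss can miss the maximum. Awasthi et al. (2019) proved hardness of robust learning for quadratic threshold functions. The closest computational results come from robust optimization. Gorissen and den Hertog (2013) studied uncertain sums of maxima, and Chassein and Goerigk (2019) proved hardness for log-sum-exp constraints under polyhedral uncertainty. These works treat specific functions. We know of no earlier result that derives hardness of training from consistency, or that gives the thresholds in Theorems 8 and 10.

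Several ingredients of our proofs have earlier sources.

- Representing graphs by intersecting cubes goes back to Roberts (1969).
- Lower bounds on adversarial risk from common perturbations of several classes appear in García Trillos et al. (2023) and Dai et al. (2023).
- Lemma 5 adapts the idea of embedding a clique instance in a translation-invariant graph (Codenotti et al., 1998).
- The pruning step in the proof of Theorem 8 comes from work on membership comparable sets (Ogihara, 1995; Beigel et al., 1995).
- The proof of Theorem 11 uses systematic sampling (Madow, 1949).

## B Discussion on the assumptions

**Condition 3 of Definition 1.** This condition is weaker than asking the loss to vanish at large margins, as Theorem 9 of AMMZ does for max losses. It cannot be dropped, as a penalized form of a loss of Liu (2007) shows. Put
$$v=u-\bar u_{\mathcal Y}\mathbf 1+\tfrac1c\mathbf 1,\qquad s=\max\{0,-\min_jv_j\},\qquad\ell(u,y)=1-v_y+cs.$$
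This loss is convex and label-symmetric. It is a maximum of $c+1$ affine functions, so its adversarial training problem is a linear program of polynomial size.

The vector $q=(v+s\mathbf 1)/(1+cs)$ is a probability vector with $q_{\hat y(u)}\ge1/c$, and $\ell(u,y)=(1+cs)(1-q_y)+s\ge1-q_y$. Taking for $u$ the indicator vector of a most probable label shows that $\mathcal C^*_\ell(p)=1-\max_yp_y$. Therefore
$$\mathcal C_\ell(u,p)-\mathcal C_\ell^*(p)\ge\sum_jq_j\big(\max_yp_y-p_j\big)\ge\tfrac1c\big(\max_yp_y-p_{\hat y(u)}\big),$$
which is a polynomial bound with slack $0$. However, this loss tends to infinity as the correct score alone grows.

The convex constrained losses of AMMZ also violate Condition 3 for $c>2$, so Theorem 7 does not cover them. Label symmetry is used throughout, and we claim nothing for losses that lack it.

**Norm bounds.** The proof of Theorem 7 compares the output only with the hypotheses $h_{\lambda,o}$ of Lemma 12 below. For the logistic, sum exponential and sum squared hinge losses, the function $g_{\omega,\theta}$ is minimized at
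$$\ln\frac\tau\omega,\qquad\frac12\ln\frac\tau\omega,\qquad\frac{\tau-\omega}{\tau+\omega},$$
respectively, where $\tau=\theta/(1-\theta)$. In Corollary 6, both $\tau$ and $\omega$ lie in $[1,c]$. A scale $\lambda=O(\ln(c/\eta))$ then brings $\mathcal C_\ell(u^{\omega,\beta,\lambda},p^{\omega,\theta})$ within $\eta/2$ of its limit. For these three losses, hardness therefore persists under polynomial bounds on the weights and biases.

**Relaxations.** Our theorems concern the exact supremum in $\tilde\ell$ and algorithms that output linear hypotheses. One can instead take the worst case of each score difference separately, as Wong and Kolter (2018) do. This gives a tractable upper bound, but a different objective. Theorem 8 limits how well any such method can minimize the exact adversarial logistic loss.

## C Future work

Our construction uses the flat faces of the cube and does not extend directly to $\ell_2$ perturbations. We have not determined the complexity of adversarial training with the convex constrained losses. We also do not know whether ETH suffices for Theorem 10(a).

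## D Proof of the general theorems

**Proof of Lemma 2.** A finite convex function on $\mathbb R^{\mathcal Y}$ is continuous. Suppose that $y$ is the unique maximizer of $v$. For $t>1$, convexity gives
$$\ell(u+v,y)\le\Big(1-\frac1t\Big)\ell\Big(\frac{u}{1-1/t},y\Big)+\frac1t\,\ell(tv,y).$$
Letting $t\to\infty$ and using Condition 3, we get $\ell(u+v,y)\le\ell(u,y)$. By continuity, this holds whenever $v_y=\max_jv_j$. Take $v=\pm s\mathbf 1$ for the first claim and $v=-se_j$ for the second, with $s\ge0$. $\square$

**Proof of Lemma 3.** The function $\ell^T$ inherits convexity, symmetry and shift invariance from $\ell$. By Lemma 2, $\ell(u,y)\ge\ell^T(u|_T,y)$ for $y\in T$.

(i) Let $T=\{y_0,\dots,y_r\}$. The left side is at least $F(u|_T)$, where
$$F(v)=(1-\theta)\ell^T(v,y_0)+\frac\theta r\sum_{i=1}^r\ell^T(v,y_i).$$
The function $F$ is convex and invariant under permutations of $y_1,\dots,y_r$. Replacing these $r$ scores by their mean therefore does not increase it. Subtracting $u_{y_0}$ from all scores gives the stated inequality.

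It follows that $\mathcal C^*_\ell(p^{r,\theta})\ge g^*_{r,\theta}$. The vectors $u^{r,\beta,\lambda}$ give the reverse inequality. If $p$ is uniform on a set $T$ of size $k$, averaging over all permutations of $T$ gives $\mathcal C_\ell(u,p)\ge a_k$. This value is approached by scores equal to $0$ on $T$ and tending to $-\infty$ elsewhere.

(ii) Suppose that $\beta\sigma\le0$. By continuity, there is $\beta'$ with $\beta'\sigma<0$ and $g_{r,\theta}(\beta')<g^*_{r,\theta}+2\eta$. For large $\lambda$, the vector $u^{r,\beta',\lambda}$ has conditional regret at most $2\eta$ under $p^{r,\theta}$. It predicts the label of probability $1-\theta$ if $\beta'<0$, and a label of probability $\theta/r$ if $\beta'>0$. In both cases, the left side of (2) equals $|\sigma|$. Hence $|\sigma|\le\Gamma(2\eta)+\epsilon$, a contradiction.

(iii) Let $u$ equal $0$ on a set $T$ of $r+1$ labels and $-\lambda$ elsewhere. Let $p$ be uniform on $T\setminus\{\hat y(u)\}$. The left side of (2) is $1/r$. By (i), the conditional regret tends to $a_{r+1}-a_r$ as $\lambda\to\infty$. The claim follows from the continuity of $\Gamma$. $\square$

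The next lemma collects the geometry of Section 3.2. Let $U_y=x_y+[-1,1]^d$ be the perturbation set of label $y$.

**Lemma 12.** *Let $G$ be any graph.*

*(i) For $\lambda>0$ and $o\in\mathbb R^{\mathcal Y}$, define the linear hypothesis*
$$h_{\lambda,o}(x,j)=o_j+\lambda\big(\xi_j\cdot x-\|\xi_j\|_1\big).$$
*Let $x\in U_y$, and shift all scores at $x$ so that the score of $y$ is $o_y$. Then each label $j$ has score at most $o_j$. The labels $j\neq0$ with score greater than $o_j-\lambda$ belong to distinct vertices, and these vertices form a clique.*

*(ii) Let $Q$ be a clique and let $(s_v)_{v\in Q}$ be independent uniform signs. Put $J=\{(v,s_v):v\in Q\}$ and $z=\sum_{j\in J}\xi_j$. Then $z\in U_0$ and $z\in U_j$ for every $j\in J$. Moreover, $\mathbb E[z\mid s_v]=s_v\xi_v$ for every $v\in Q$.*

*Proof.* (i) For $a\in\{-1,0,1\}$, let $\phi(a,t)=at-|a|$ and $\phi^*(t)=\max_a\phi(a,t)\ge0$. If $|t-2a|\le1$, then $\phi(a,t)=\phi^*(t)$. Define
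$$D_j(x)=\sum_{e=1}^d\big[\phi^*(x[e])-\phi(\xi_j[e],x[e])\big].$$
Every summand is non-negative, and $D_y(x)=0$ for $x\in U_y$. The shifted scores are therefore $o_j-\lambda D_j(x)\le o_j$.

Let $j\neq j'$ be non-zero labels whose vertices are equal or non-adjacent. By construction, $\xi_j$ and $\xi_{j'}$ have opposite non-zero entries in some coordinate. Since $\phi(1,t)+\phi(-1,t)=-2$, we get $D_j(x)+D_{j'}(x)\ge2$. So $D_j(x)<1$ and $D_{j'}(x)<1$ cannot both hold.

(ii) The vectors of adjacent vertices have disjoint supports. Hence $z\in\{-1,0,1\}^d\subseteq U_0$, and $z$ agrees with $\xi_j$ on the support of $\xi_j$ for each $j\in J$. This gives $\|z-2\xi_j\|_\infty\le1$. The last claim holds because the other signs have mean zero. $\square$

**Proof of Theorem 4.** *Upper bound.* Fix $\beta$, and take $o_0=0$ and $o_j=\beta$ for $j\ne0$. Let $x\in U_y$ and shift the scores as in Lemma 12(i). Label $0$ has score at most $0$, and all other labels have score at most $\beta$. At most $\omega$ non-zero labels have score above $\beta-\lambda$, and $y$ is one of them if $y\neq0$.

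The score vector is thus dominated coordinatewise by a permutation of $u^{\omega,\beta,\lambda}$ that keeps the entry of label $0$ in place and agrees with it at $y$. By Lemma 2 and symmetry,
$$\mathcal R_{\tilde\ell}(h_{\lambda,o})\le\mathcal C_\ell\big(u^{\omega,\beta,\lambda},p^{\omega,\theta}\big).$$
Letting $\lambda\to\infty$ and taking the infimum over $\beta$ gives $\mathcal R^*_{\tilde\ell,\mathcal H}\le g^*_{\omega,\theta}$.

*Lower bound.* Let $Q$ be a random maximum clique that covers $G$ evenly. Draw $J$ and $z$ as in Lemma 12(ii). Each non-zero label lies in $J$ with probability $\omega/(2n)$. For any $h\in\mathcal H$,
$$\begin{aligned}
\mathcal R_{\tilde\ell}(h)&=\mathbb E\Big[(1-\theta)\tilde\ell(h,x_0,0)+\frac\theta\omega\sum_{j\in J}\tilde\ell(h,x_j,j)\Big]\\
&\ge\mathbb E\Big[(1-\theta)\ell\big(h(z,\cdot),0\big)+\frac\theta\omega\sum_{j\in J}\ell\big(h(z,\cdot),j\big)\Big]&&\text{(Lemma 12(ii))}\\
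&\ge\mathbb E\Big[g_{\omega,\theta}\Big(\frac1\omega\sum_{j\in J}\big[h(z,j)-h(z,0)\big]\Big)\Big]&&\text{(Lemma 3(i))}\\
&\ge g_{\omega,\theta}\Big(\frac1{2n}\sum_{j\ne0}\mathbb E\big[h(z,j)-h(z,0)\mid j\in J\big]\Big)&&\text{(Jensen's inequality)}\\
&=g_{\omega,\theta}\big(\beta(h)\big).
\end{aligned}$$
The last step uses that $h$ is affine in $x$ and that $\mathbb E[z\mid j\in J]=\xi_j$. This is why each vertex has two opposite labels: the random signs remove all dependence on the unknown clique. Taking the infimum over $h$ gives $\mathcal R^*_{\tilde\ell,\mathcal H}\ge g^*_{\omega,\theta}$. $\square$

**Proof of Lemma 5.** Let $q$ be the smallest prime that is at least $\max\{n_0,K\}$, so that $q\le2\max\{n_0,K\}$. Identify the vertices of $G_0$ with distinct elements of $\mathbb F_q$. For $i=1,\dots,K$, put $t_i=(1,i,i^2)\in\mathbb F_q^3$. Any two or three of these vectors are linearly independent.

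The vertices of $G$ are the $Kq^3$ pairs $(i,z)$ with $1\le i\le K$ and $z\in\mathbb F_q^3$. Two vertices $(i,z)$ and $(i',z')$ are adjacent if $i\ne i'$ and
$$z-z'=v\,t_i-v'\,t_{i'}\quad\text{for some adjacent vertices }v,v'\text{ of }G_0.$$

Let $(i_a,z_a)_{a=1}^r$ be a clique of $G$ with $r\ge2$. Its indices are distinct, so $r\le K$. Write $z_a-z_b=v_{ab}t_{i_a}-v_{ba}t_{i_b}$. The coefficients are unique, and $v_{ab}$ is adjacent to $v_{ba}$. Summing around a triangle $a,b,e$ gives
$$(v_{ab}-v_{ae})t_{i_a}+(v_{be}-v_{ba})t_{i_b}+(v_{ea}-v_{eb})t_{i_e}=0.$$
By linear independence, $v_{ab}$ does not depend on $b$. The resulting $r$ vertices are pairwise adjacent in $G_0$. Hence $\omega(G)\le\min\{\omega(G_0),K\}$.

Conversely, let $v_1,\dots,v_r$ be a clique of $G_0$ with $r=\min\{\omega(G_0),K\}$. Choose distinct indices $i_1,\dots,i_r$ uniformly and, independently, a uniform $z\in\mathbb F_q^3$. The vertices $(i_a,z+v_at_{i_a})$ form a clique of $G$, and each is uniformly distributed. So $\omega(G)=r$ and $G$ is evenly covered. $\square$

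**Proof of Corollary 6.** Let $G$ be the graph of Lemma 5, with $n$ vertices. The sample has $4n$ copies of $(x_0,0)$ and $K+k$ copies of each other pair $(x_j,j)$. Its empirical distribution is $\mathcal D_{G,\theta}$ with $\theta=(K+k)/(K+k+2)$. Thus
$$\sigma=\frac\theta\omega-(1-\theta)=\frac{K+k-2\omega}{\omega(K+k+2)}.$$
If $\omega(G_0)\ge K$, then $\omega=K$ and $\sigma<0$. If $\omega(G_0)\le k$, then $\omega\le k$ and $\sigma>0$. In both cases $|\sigma|\ge(K-k)/(3K^2)$, because $K+k+2\le3K$.

By Theorem 4, an $\eta$-optimal $h$ satisfies $g_{\omega,\theta}(\beta(h))\le g^*_{\omega,\theta}+\eta$. Lemma 3(ii) then gives $\beta(h)\sigma>0$. $\square$

## E Proof of the hardness results

**Proof of Theorem 7.** Let $(G_0,K)$ be an instance of the clique problem with $2\le K\le n_0$. Apply Corollary 6 with $k=K-1$ and
$$\eta=\tfrac12\big(7K^2c^A\big)^{-A},\qquad\text{so that}\qquad\Gamma(2\eta)=\frac1{7K^2}.\tag{4}$$
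The training instance has size polynomial in $n_0$. For the returned hypothesis $h$, the number $\beta(h)$ is computable in polynomial time. It is negative exactly when $\omega(G_0)\ge K$. $\square$

For Theorem 8, we use the gap reduction of Feige and Kilian (1998), as derandomized by Zuckerman (2007, proof of Theorem 1.2). We state it for complement graphs.

> For every $\delta>0$, there is a polynomial-time map from Boolean formulas to graphs with the following property, where $n\ge2$ is the number of vertices. If the formula is satisfiable, the vertices can be partitioned into at most $n^\delta$ cliques. Otherwise, every clique has at most $n^\delta$ vertices.

**Proof of Theorem 8.** Choose an integer $\nu>6/\delta_0$ and set $\delta=1/\nu$. Given $\nu$ formulas, we will use the training algorithm to find one that is not the only satisfiable formula among them.

*The sample.* Map the formulas to graphs as above. Let $L$ be the larger of a sufficiently large constant $L_0(\nu)$ and the $\nu$-th power of the largest vertex count. Replace each graph by its largest strong power with at most $L$ vertices. In a strong power, two distinct tuples are adjacent if they are equal or adjacent in every coordinate. Products of cliques and projections of cliques are cliques, so the displayed property is preserved. The resulting graphs $G_1,\dots,G_\nu$ have $n_i\in[L^{1-\delta},L]$ vertices.

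Let $G$ be their disjoint union together with all edges between different graphs. Use the labels and points of Section 3.2, so that $c\le3\nu L$. Let $\mathcal Y_i$ be the set of the $2n_i$ labels of $G_i$. Give each $\mathcal Y_i$ mass $\delta$, spread uniformly, and give label $0$ no mass. Since $\nu$ is constant, this is the empirical distribution of a sample of polynomial size. Define
$$\beta_i(h)=\frac1{2n_i}\sum_{j\in\mathcal Y_i}h(\xi_j,j).$$
Let $h$ be the output of the algorithm, and let $i$ maximize $\beta_i(h)$. Suppose, for a contradiction, that formula $i$ is the only satisfiable one.

*The optimum is small.* Take $\lambda=\ln c$ and $o_0=-\ln c$. Take $o_j=-\ln n_i$ for $j\in\mathcal Y_i$, and $o_j=0$ for the remaining labels. Since $\|\xi_j\|_1\le c-2$, the hypothesis $h_{\lambda,o}$ satisfies the stated norm bounds.

At any $x\in U_y$, we bound the sum of the exponentials of the shifted scores by Lemma 12(i). The labels of the clique contribute at most $1$ from $\mathcal Y_i$ and at most $L^\delta$ from each other $\mathcal Y_{i'}$. Every remaining label contributes at most $1/c$. The sum is therefore at most $2\nu L^\delta$, and the loss is at most $\ln(2\nu L^\delta)-o_y$. Averaging over the sample gives
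$$\mathcal R_{\tilde\ell}(h_{\lambda,o})\le\ln(2\nu)+2\delta\ln L.\tag{5}$$

*The risk of $h$ is large.* Partition $G_i$ into at most $n_i^\delta$ cliques, and let $Q$ be the part containing a uniform vertex. The entropy of $Q$ is $\ln n_i-\mathbb E\ln|Q|$, and it is at most $\delta\ln n_i$. Hence
$$\mathbb E\ln|Q|\ge(1-\delta)\ln n_i\ge(1-\delta)^2\ln L.$$
Fix $i'\ne i$ and draw an independent uniform vertex $v'$ of $G_{i'}$. Apply Lemma 12(ii) to the clique $Q\cup\{v'\}$. This yields a point $z$, a set $J_Q$ of labels for the vertices of $Q$, and a label $j'$ that is uniform in $\mathcal Y_{i'}$. By convexity of the exponential,
$$\tilde\ell(h,x_{j'},j')\ge\ln\sum_{j\in J_Q}e^{h(z,j)-h(z,j')}\ge\ln|Q|+\frac1{|Q|}\sum_{j\in J_Q}h(z,j)-h(z,j').$$
A uniform member of $Q$ is a uniform vertex of $G_i$. Since $h$ is affine, Lemma 12(ii) gives
$$\mathbb E\,\tilde\ell(h,x_{j'},j')\ge\mathbb E\ln|Q|+\beta_i(h)-\beta_{i'}(h)\ge(1-\delta)^2\ln L.$$
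The sets $\mathcal Y_{i'}$ with $i'\ne i$ have total mass $1-\delta$, so $\mathcal R_{\tilde\ell}(h)\ge(1-\delta)^3\ln L$. Together with (5), this gives
$$\mathcal R_{\tilde\ell}(h)-\mathcal R_{\tilde\ell}(h_{\lambda,o})\ge(1-5\delta)\ln L-\ln(2\nu)>(1-6\delta)\ln(3\nu L)\ge(1-\delta_0)\ln c$$
when $L_0$ is large enough. This contradicts the guarantee of the algorithm.

*Deciding satisfiability.* From any $\nu$ formulas, we can thus delete one in polynomial time without changing whether some formula is satisfiable. Start with a list containing only the input formula. For each variable in turn, replace every formula in the list by its two restrictions on that variable. Then delete formulas until fewer than $\nu$ remain. At the end, the list consists of constants, and one of them is true exactly when the input is satisfiable. $\square$

**Proof of Proposition 9.** Let $G$ be any graph and take $h=h_{\lambda,0}$ with an integer $\lambda\ge\rho$. Then $h(x,0)=0$, so the sum loss of label $0$ at $x\in U_0$ is $\sum_{j\ne0}\Phi_\rho(-h(x,j))$. By Lemma 12(i), this is at most $\omega$. It equals $\omega$ at the point $z$ of Lemma 12(ii) for a maximum clique, since $h(z,j)=0$ for $j\in J$. Hence $\tilde\ell(h,x_0,0)=\omega$.

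For the constrained loss, replace $h(x,0)$ by $-\sum_{j\ne0}h(x,j)$. The scores now sum to zero, and the loss of label $0$ is the same expression as before.

The clique number is NP-hard to approximate within $n^{1-\delta'}$ for every $\delta'>0$ (Zuckerman, 2007, Theorem 1.1). Since $c=2n+1$, the claim follows. $\square$

## F Proof of negative results and $\mathcal H$-consistency bounds with slack

**Proof of Theorem 10.** We use the graph of Feige et al. (1996). Fix $K\ge2$, and split the $m_0\ge K$ clauses of a 3-CNF formula into $K$ non-empty groups of size at most $\lceil m_0/K\rceil\le2m_0/K$. A vertex of $G_0$ is a group together with an assignment to its variables that satisfies it. Two vertices are adjacent if they come from different groups and their assignments agree on shared variables. Thus $n_0=O(2^{3m_0/K})$ for fixed $K$. If $n_0<K$, the formula is unsatisfiable, so we assume $n_0\ge K$.

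A satisfiable formula has $\omega(G_0)=K$. A clique of size $r$ extends to an assignment that violates at most $2m_0(K-r)/K$ clauses. Hence an unsatisfiable formula has $\omega(G_0)\le K-1$. If every assignment violates at least $\zeta m_0$ clauses, then $\omega(G_0)\le(1-\zeta/2)K$.

In all three parts, we take $\eta$ as in (4), and $\epsilon_0$ small enough that $K\ge2$.

(a) Take $K=\lfloor\zeta/(12\epsilon)\rfloor$ and $k=\lfloor(1-\zeta/2)K\rfloor$. Then $1\le k<K$ and $\epsilon\le(K-k)/(6K^2)$. Corollary 6 applies, and one call to the training algorithm solves the gap problem.

(b) Take $K=\lfloor(6\epsilon)^{-1/2}\rfloor$ and $k=K-1$. Again $\epsilon\le(K-k)/(6K^2)$, and one call decides satisfiability.

(c) Take $K=\lfloor1/(2\epsilon)\rfloor$. By Lemma 3(iii),
$$a_{K+1}-a_K\ge(2Kc^A)^{-A}\ge5\eta.$$
Let $G$ be the graph of Lemma 5, and let $\theta=K/(K+1)$. The distribution $\mathcal D_{G,\theta}$ is realized by $2n$ copies of $(x_0,0)$ and $K$ copies of each other pair.

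If the formula is satisfiable, then $\omega=K$ and $p^{K,\theta}$ is uniform on $K+1$ labels. Theorem 4 and Lemma 3(i) give $\mathcal R^*_{\tilde\ell,\mathcal H}=a_{K+1}$. Otherwise,
$$\mathcal R^*_{\tilde\ell,\mathcal H}\le g_{\omega,\theta}(0)=a_{\omega+1}\le a_K.$$
Run the same construction on the complete graph with $n_0$ vertices. It has the same number of labels and optimal value $a_{K+1}$. The two estimates differ by at most $2\eta$ if the formula is satisfiable, and by at least $3\eta$ otherwise. So two calls decide satisfiability.

It remains to bound the running time. For fixed $K$, the instances have size $N=n_0^{O(A^2)}$. An algorithm running in time $O(N^s)$ therefore solves the satisfiability problem in question in time
$$O\big(2^{CA^2(1+s)m_0/K}\big),$$
where $C$ is an absolute constant. The relevant hypothesis forces $s\ge\kappa K/(CA^2)-1$. Since $K$ is of order $1/\epsilon$ in (a) and (c), and of order $1/\sqrt\epsilon$ in (b), the claims follow for small enough $\alpha$ and $\epsilon_0$. $\square$

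**Proof of Theorem 11.** Write $\ell=\ell^{(k)}$. This loss is convex and label-symmetric, and the choice $S=\{y\}$ shows that it is non-negative. It is at most $1$ when $y$ maximizes $u$. So it is a convex margin loss.

*The bound.* We verify (2). Let $P=\max_yp_y$ and $\hat y=\hat y(u)$. If $P\le1/k$, there is nothing to prove, so assume $P>1/k$. The indicator vector of a most probable label has loss $0$ on that label and loss $1$ on the others. Hence $\mathcal C^*_\ell(p)\le1-P$.

Partition $[0,1)$ into half-open intervals of lengths $p_y$. For $t\in[0,P)$, let $S(t)$ be the set of labels whose interval contains one of the points $t,t+P,t+2P,\dots$. Then $1\le|S(t)|\le k$. Since $p_y\le P$, the set of $t$ with $y\in S(t)$ has measure exactly $p_y$. Consequently,
$$\int_0^P|S(t)|\,dt=1,\qquad\mathcal C_\ell(u,p)=\int_0^P\sum_{y\in S(t)}\ell(u,y)\,dt.$$

Let $S=S(t)$ and $s=|S|$. Using $S$ in (3) gives $\sum_{y\in S}\ell(u,y)\ge s-1$. If $\hat y\notin S$ and $s<k$, we may use $S'=S\cup\{\hat y\}$ instead. Since $\bar u_{S'}\ge\bar u_S$, this gives
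$$\sum_{y\in S}\ell(u,y)\ge s\Big(1-\frac1{s+1}\Big)=s-1+\frac1{s+1}\ge s-1+\frac1{\min\{k,c\}}.$$
The set of $t$ with $\hat y\notin S(t)$ has measure $P-p_{\hat y}$. The set with $|S(t)|=k$ has measure at most $1/k$. Integrating, we obtain
$$\mathcal C_\ell(u,p)\ge1-P+\frac{P-p_{\hat y}-1/k}{\min\{k,c\}}.$$
Together with $\mathcal C^*_\ell(p)\le1-P$, this proves (2).

*The algorithm.* Exchanging the supremum with the maximum in (3) gives
$$\tilde\ell(h,x,y)=\max_{S\ni y,\ |S|\le k}\Big\{1-\frac1{|S|}+(\bar w_S-w_y)\cdot x+\bar b_S-b_y+\|\bar w_S-w_y\|_1\Big\}.$$
For each $y$, there are at most $c^{k-1}$ sets $S$. Introduce one variable for the loss of each example and one for each absolute value. Minimizing the empirical adversarial risk is then a feasible linear program of size $N^{O(k)}$ whose objective is bounded below by zero. It can be solved exactly in time $N^{O(k)}$. $\square$
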